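# The Convex Structure of D-separators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the family of all subsets of a set of $n$ measurable nodes that d-separate a given pair of nodes in a directed acyclic graph (dag). Although d-separation is not monotone, we show that this family is *convex*: it consists exactly of the orthants of $\mathbb{R}^n$ met by one open convex cone. The same holds for the non-separators. Any two separators are therefore joined by single-node changes that preserve separation and touch each differing node once, and such a route can be found in linear time. We also prove a minimax theorem. If every way of conditioning on certain nodes can be repaired by conditioning on others, then one repair serves for all, and it costs no more than the worst single case requires. In cyclic graphs, convexity is equivalent to the one-at-a-time property of Tian, Paz and Pearl for nested separators, and deciding whether every case can be repaired is coNP-complete.

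## 1 Introduction

A conditioning set is seldom chosen once and for all. In an observational study covariates are added, dropped and exchanged, and later analyses may stratify on variables that the designer did not intend to use. In undirected graphs such changes are easy to foresee, since every superset of a separator is a separator. In a dag a new node may close one path and open another, and a growing set may gain and lose separation many times [Pearl 14]. It is natural to ask what order, if any, there is in the family of *all* separators of a pair.

[Tian et al 98] found a first regularity. If $Z\subset Z'$ are both separators, then some single node of $Z'-Z$ can be added to $Z$ without losing separation. They also showed that this can fail in cyclic graphs. Their theorem concerns nested separators, as does the strengthened weak transitivity of [Guo et al 22]. It says nothing about incomparable separators or about non-separators. Later algorithms find a minimal separator in linear time [van der Zander and Liśkiewicz 19], and find, optimize and list the separators that contain one prescribed set [van der Zander et al 19]. Separators that survive every enlargement were studied by [de Waal and van der Gaag 05].

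This paper shows that the one-at-a-time theorem is a consequence of convexity. The orthants met by convex sets were investigated by [Lawrence 83], who introduced the wider class of *lopsided* families; see also [Bandelt et al 06]. Lopsided families arise from orientations of graphs [Kozma and Moran 13], but to our knowledge they have not been connected with d-separation.

Section 2 proves the minimax theorem and gives an involution that makes d-separation in dags monotone. Section 3 proves our main result, the convexity theorem. Section 4 finds shortest routes between separators, and Section 5 bounds the number of times separation is gained or lost when nodes are added in random order. Section 6 determines what remains true in cyclic graphs.

## 2 Finding Robust Separators

Throughout, $X$ and $Y$ are two nodes of a directed graph $D=(V,E)$, which is a dag until Section 6. We fix a set $S$ of $n\ge1$ measurable nodes, not containing $X$ or $Y$. A subset of $S$ is a *separator* if it d-separates $X$ from $Y$, and a *non-separator* otherwise.

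**Problem 1 (robust separation)** *Given $A\subseteq S$, say that $Z\subseteq S-A$* repairs *$W\subseteq A$ if $Z\cup W$ is a separator. Find a set $Z$ that is* robust *for $A$, namely, one that repairs every $W\subseteq A$. If the nodes have non-negative costs, find such a set of least total cost.*

Let $An(A)$ consist of the nodes of $A$ and their ancestors, and call $T$ *ancestral* if $An(T)=T$. We use the criterion of [Lauritzen et al 90]: $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph $(D_{An(X\cup Y\cup Z)})^m$. This graph is obtained by restricting $D$ to $An(X\cup Y\cup Z)$, joining nodes with a common child, and ignoring directions. The criterion also holds in cyclic graphs [Spirtes 95], and hence so does the following well-known lemma.

**Lemma 1** *Let $Z$ be a separator. Then (a) $Z\cup W$ is a separator for every $W\subseteq S\cap An(X\cup Y\cup Z)$, and (b) $Z\cap T$ is a separator for every ancestral set $T$ containing $X$ and $Y$.*

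**Proof:** In (a) the moral graph is unchanged. In (b) the new moral graph is a subgraph of the old one, and its nodes lie in $T$, where $Z$ and $Z\cap T$ agree. Q.E.D.

**Definition 1 (upstream nodes)** *Write $u\prec v$ if $u$ is an ancestor of $v$ and $v$ is not an ancestor of $u$. Let $S_0=S\cap An(X\cup Y)$. For $Z\subseteq S$ put*

$$Up(Z)=S_0\cup\{u\in S: u\prec z\text{ for some }z\in Z\},\qquad \overline Z=Z\cup Up(Z),\qquad Z^*=Z\,\triangle\,Up(Z),$$

*where $\triangle$ denotes symmetric difference. A set $T\subseteq S$ is* closed *if $Up(T)\subseteq T$.*

Number the nodes of $S$ as $v_1,\ldots,v_n$ so that $v_i\prec v_j$ implies $i<j$. The words "later" and "last" refer to this numbering. Whether $v\in Up(Z)$ depends only on the members of $Z$ later than $v$. In a dag we have two rules.

- **(R1)** If $Z$ is a separator and $v\in Up(Z)$, then $Z\cup\{v\}$ is a separator.
- **(R2)** If $Z$ is a separator and $v\notin Up(Z)$, then $Z-\{v\}$ is a separator.

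The first follows from Lemma 1(a). The second follows from Lemma 1(b) with $T=An(X\cup Y\cup(Z-\{v\}))$, which omits $v$ by acyclicity. These rules are the ordered upward and downward stability of [Sadeghi 17]. The theorems of Sections 2–5 use no other property of d-separation.

**Lemma 2** *(a) If $Z-Up(Z)\subseteq Z'\subseteq\overline Z$, then $Up(Z')=Up(Z)$. In particular $\overline Z$ is closed. (b) If $T$ is closed and $Z\not\subseteq T$, then the last node of $Z-T$ is not in $Up(Z)$.*

**Proof:** (a) The map $Up$ is monotone. The relation $\prec$ is transitive, and $u\prec v\in S_0$ implies $u\in S_0$ for $u\in S$. Hence $Up(\overline Z)=Up(Z)$. Now let $u\in Up(Z)-S_0$, and let $z$ be the last node of $Z$ with $u\prec z$. Then $z\notin S_0$, and $z\prec z'$ for no $z'\in Z$. Thus $z\in Z-Up(Z)$, which gives $Up(Z)\subseteq Up(Z-Up(Z))$.

(b) Let $v$ be that node. It is not in $S_0$, since $S_0\subseteq T$. If $v\prec z\in Z$, then $z\notin T$ because $T$ is closed, and $z$ would be a later node of $Z-T$. Q.E.D.

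**Lemma 3** *Let $Z$ be a separator. Then (a) every $Z'$ with $Z\cap Up(Z)\subseteq Z'\subseteq\overline Z$ is a separator, and (b) $Z\cap T$ is a separator for every closed set $T$.*

**Proof:** (a) Add the nodes of $Z'-Z$ by (R1). The nodes of $Z-Z'$ lie outside $Up(Z)=Up(\overline Z)$, so they can then be deleted by (R2). (b) Repeatedly delete the last node outside $T$, using Lemma 2(b) and (R2). Q.E.D.

The next theorem says that one of the $2^{|A|}$ cases in Problem 1 is at least as hard as all the others together.

**Theorem 1 (minimax)** *Let $D$ be a dag, $A\subseteq S$ and $W_A=A-Up(A)$. If $Z$ repairs $W_A$, then $Z\cap Up(A)$ is robust for $A$. The following are equivalent:*

1. *every $W\subseteq A$ has a repair;*
2. *some set is robust for $A$;*
3. *$A^*$ is a separator.*

*When they hold, for any non-negative node costs $c$,*

$$\min_{Z\text{ robust for }A}c(Z)\;=\;\max_{W\subseteq A}\ \min_{Z\text{ repairs }W}c(Z).$$

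**Proof:** Let $Z$ repair $W_A$, and put $R=Z\cap Up(A)$. Intersecting $Z\cup W_A$ with the closed set $\overline A$ gives the separator $R\cup W_A$. By Lemma 2(a), $Up(R\cup W_A)=Up(A)$. So by Lemma 3(a), every set between $R$ and $\overline A$ is a separator. These sets include $R\cup W$ for each $W\subseteq A$, and also $A^*=W_A\cup(Up(A)-A)$.

This proves the first claim, and shows that 1 implies 2 and 3. Clearly 2 implies 1. If 3 holds, then $Up(A)-A$ repairs $W_A$, so 2 holds. In the cost identity, $\ge$ is immediate, and $\le$ follows by taking $Z$ to be a cheapest repair of $W_A$. Q.E.D.

**Algorithm 1 (robust separation)**

1. *Compute $Up(A)$. If $A^*$ is not a separator, report that $W_A$ has no repair and stop.*
2. *Construct $(D_{An(X\cup Y\cup A)})^m$ and delete the nodes of $W_A$.*
3. *In this graph find a minimum-cost set $Z\subseteq Up(A)-A$ that separates $X$ from $Y$.*

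*Return($Z$).*

**Analysis:** For $Z\subseteq Up(A)-A$ we have $An(X\cup Y\cup Z\cup W_A)=An(X\cup Y\cup A)$. So step 3 finds a cheapest repair of $W_A$ inside $Up(A)$, which by Theorem 1 is a cheapest robust set. Step 1 takes $O(|V|+|E|)$ time [Geiger et al 89], and if costs do not matter we may return $Up(A)-A$ at once. Step 3 is one maximum flow computation, as in Section 5 of [Tian et al 98].

Call $A$ *tolerable* if some set is robust for it. Every subset of a tolerable set is tolerable.

**Theorem 2** *In a dag, $Z^{**}=Z$ for all $Z\subseteq S$, and $Z$ is a separator if and only if $Z^*$ is tolerable. Hence, if $Z$ is a separator and $U^*\subseteq Z^*$, then $U$ is a separator.*

**Proof:** By Lemma 2(a), $Up(Z^*)=Up(Z)$, so $Z^{**}=Z$. Apply Theorem 1 to $A=Z^*$. Q.E.D.

Thus d-separation becomes monotone once the subsets of $S$ are relabeled by $Z\mapsto Z^*$. In particular, there are exactly as many separators as tolerable sets.

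**Example 1:** Let $S$ be the chain $v_1\to\cdots\to v_n$, with $X\to v_i$ for odd $i$ and $Y\to v_i$ for even $i$. If $v_k$ is the last node of $Z$, then in the moral graph each of $v_1,\ldots,v_{k-1}$ is adjacent to both $X$ and $Y$, while $v_k$ is adjacent to only one of them. So the separators are $\emptyset$ and the sets $\{v_1,\ldots,v_k\}$. The involution sends them to $\emptyset$ and the singletons $\{v_k\}$.

**Remark:** A family of sets is called *lopsided* if conditions 1 and 2 of Theorem 1 are equivalent for every $A$. The equality of the two counts holds for all lopsided families [Bandelt et al 06]. Theorem 2 supplies an explicit bijection.

## 3 Representing Separators by a Convex Cone

The *orthant* of $Z\subseteq S$ is the set of $x\in\mathbb R^S$ with $x_v>0$ for $v\in Z$ and $x_v<0$ for $v\notin Z$.

**Problem 2 (convex representation)** *Call a family of subsets of $S$* convex *if some open convex set meets the orthants of its members and no others. Are the separators a convex family?*

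Most families are not. For example, an open convex set in the plane that meets two opposite quadrants must meet a third.

Let $M=n^2+1$ and $\varepsilon=M^{-n-1}$. To each $Z\subseteq S$ we assign two points $p(Z)$ and $q(Z)$, both in the orthant of $Z$. Their coordinates at $v_i$ are given in Table 1.

| | $v_i\in Z$ | $v_i\in\overline Z-Z$ | $v_i\notin\overline Z$ |
|---|---|---|---|
| $p(Z)$ | $1$ | $-\varepsilon$ | $-M^i$ |
| $q(Z)$ | $1$ | $-n$ | $-\varepsilon$ |

Table 1: The two points assigned to $Z$.

**Lemma 4** *If $Z$ is a separator and $N$ is a non-separator, then $p(Z)\cdot q(N)<0$.*

**Proof:** Replacing $\varepsilon$ by $0$ changes each of the $n$ products by at most $\varepsilon M^n=1/M$, and so changes the sum by less than $1$. The sum then becomes an integer, and it suffices to show that this integer is negative. Only nodes of $\overline N$ contribute to it.

Suppose first that $\overline N\not\subseteq\overline Z$, and let $v_i$ be the last node of $\overline N-\overline Z$. By Lemma 2, $v_i\notin Up(\overline N)=Up(N)$. So $v_i\in N$, and it contributes $-M^i$. Every other node of $\overline N$ lies in $\overline Z$ or is earlier than $v_i$, and contributes at most $nM^{i-1}$ in absolute value. Since $n^2<M$, the sum is negative.

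Suppose next that $\overline N\subseteq\overline Z$. Then $Z\cup N$ is a separator by Lemma 3(a), and $(Z\cup N)\cap\overline N$ is a separator by Lemma 3(b). This set therefore differs from $N$, so $Z$ contains a node of $\overline N-N$. That node contributes $-n$. Each of the other $n-1$ nodes contributes at most $1$, and again the sum is negative. Q.E.D.

**Theorem 3 (convexity)** *In a dag, consider the open convex cones*

$$K=\{x: x\cdot q(N)<0\text{ for every non-separator }N\},$$

$$K'=\{y: p(Z)\cdot y<0\text{ for every separator }Z\}.$$

*Every orthant meets exactly one of them. The orthant of a separator meets $K$, and the orthant of a non-separator meets $K'$.*

**Proof:** Two points of the same orthant have a positive inner product. So the orthant of a non-separator $N$, which contains $q(N)$, misses $K$. The orthant of a separator $Z$, which contains $p(Z)$, misses $K'$. By Lemma 4, $p(Z)\in K$ and $q(N)\in K'$. Q.E.D.

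**Remark:** Cones with one unevenly weighted inequality per obstruction were used by [Chalopin et al 24] to represent convex geometries and their ideals. Those families are closed under intersection. Separators need not be closed under either intersection or union, as Example 2 below shows.

## 4 Moving Between Separators

**Problem 3 (shortest route)** *A* route *is a sequence of subsets of $S$ in which each step adds or deletes one node. Given two separators $Z$ and $Z'$, find a shortest route from $Z$ to $Z'$ that consists of separators.*

At least $|Z\triangle Z'|$ steps are needed, and it is not evident that a route exists.

**Example 2:** Let $D$ consist of the paths $X\leftarrow a\to b\to Y$ and $X\to c\leftarrow u\to d\leftarrow Y$, with $S=\{a,b,c,d\}$. The sets $\{a,c\}$ and $\{b,d\}$ are separators, but their union and their intersection are not. So we can neither make all additions first nor make all deletions first. The route $\{a,c\},\{a\},\{a,b\},\{b\},\{b,d\}$ succeeds.

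**Theorem 4** *In a dag, any two separators $Z$ and $Z'$ are joined by a route of separators with exactly $|Z\triangle Z'|$ steps. The same holds for non-separators.*

**Proof:** We show this for any convex family, represented by an open convex set $L$. Choose $x,y\in L$ in the orthants of $Z$ and $Z'$. Since $L$ is open, we may take the ratios $y_v/x_v$ to be distinct. Along the segment from $x$ to $y$, the coordinates in $Z\triangle Z'$ change sign once each, at distinct moments, and no other coordinate changes sign. The segment lies in $L$, so the orthants it visits form the required route. Q.E.D.

For nested separators this is Corollary 1 of [Tian et al 98]. The statement about non-separators gives a mirror image of their test for minimality.

**Corollary 1** *In a dag, if $N$ is a non-separator and $N-\{v\}$ is a separator for every $v\in N$, then every proper subset of $N$ is a separator.*

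Theorem 4 can be used without knowing the dag, given an exact test for separation. From any separator other than $Z'$, some single change toward $Z'$ preserves separation. So trial and error finds a shortest route with at most $d(d+1)/2$ tests, where $d=|Z\triangle Z'|$. Likewise, starting from one separator, a breadth first search finds all the others with at most $n$ tests for each. When the dag is known, no tests are needed.

**Algorithm 2 (shortest route)**

1. *Start one list with $Z$ and another with $Z'$. Let $U$ and $U'$ always denote the final entries of the two lists.*
2. *For $v=v_n,\ldots,v_1$, if exactly one of $U,U'$ contains $v$, do the following. If $v\in Up(U)$, add $v$ to the set that lacks it. Otherwise delete $v$ from the set that has it. Append the changed set to its list.*

*Return the first list followed by the second in reverse, writing their common final entry once.*

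**Analysis:** When $v$ is reached, $U$ and $U'$ agree on all later nodes, so $v\in Up(U)$ if and only if $v\in Up(U')$. Each change is thus permitted by (R1) or (R2), and each node of $Z\triangle Z'$ is changed once. To evaluate $Up$, scan all of $D$ in reverse topological order, with $S$ numbered accordingly. Mark a node if it is $X$ or $Y$, or if it has a child that is marked or belongs to $U$. A node of $S$ is then marked exactly when it is in $Up(U)$. If only the changes are printed, the time is $O(|V|+|E|)$. For non-separators, exchange the two cases of step 2 and use the contrapositives of the rules.

## 5 Counting Reversals

**Problem 4 (reversals)** *Start from $\emptyset$ and add the nodes of $S$ one by one. A step is a* reversal *if it turns a separator into a non-separator or conversely. How many reversals should be expected?*

In Example 1 with $n$ even, the order $v_2,v_1,v_4,v_3,\ldots$ makes every step a reversal. The next theorem shows that such orders are rare in every large dag.

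**Theorem 5** *In a dag, if the nodes of $S$ are added in uniformly random order, the expected number of reversals is at most $\frac{\pi}{2}\sqrt n$.*

**Proof:** Give the nodes independent uniform arrival times in $[0,1]$, and let $Z_t$ be the set that has arrived by time $t$. Let $f(Z)$ be $1$ for separators and $0$ otherwise. Let $r_v(t)$ be the probability that $f(Z_t\cup\{v\})\ne f(Z_t-\{v\})$. The expected number of reversals is $\int_0^1\sum_v r_v(t)\,dt$.

Fix $t\in(0,1)$. Let $\xi_v$ be the indicator of $v\in Z_t$. Let $s_v=1$ if $v\in Up(Z_t)$ and $s_v=-1$ otherwise. By (R1) and (R2),

$$s_v\big(f(Z_t\cup\{v\})-f(Z_t-\{v\})\big)=\big|f(Z_t\cup\{v\})-f(Z_t-\{v\})\big|.$$

Since $s_v$ does not depend on $\xi_v$, averaging first over $\xi_v$ gives

$$\mathbb E\big[(f(Z_t)-\tfrac12)\,s_v(\xi_v-t)\big]=t(1-t)\,r_v(t).$$

If $v$ is later than $u$, then $\xi_u$ is independent of $(s_u,s_v,\xi_v)$. So the $n$ variables $s_v(\xi_v-t)$ are orthogonal, each with second moment $t(1-t)$. The Cauchy–Schwarz inequality now yields

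$$t(1-t)\sum_v r_v(t)\le\tfrac12\sqrt{n\,t(1-t)}.$$

Finally, $\int_0^1 dt/\sqrt{t(1-t)}=\pi$. Q.E.D.

This adapts the standard bound on the total influence of a monotone Boolean function [O'Donnell 14], in which every $s_v$ equals $1$.

## 6 Cyclic Graphs

**Problem 5 (feedback)** *Let $D$ be an arbitrary directed graph. When are its separators convex, and how hard are the questions of Sections 2 and 4 when they are not?*

Lemmas 1 and 2 and rule (R1) remain valid, but (R2) may fail. In $X\to a\rightleftarrows b\leftarrow Y$ the only separators are $\emptyset$ and $\{a,b\}$, which is the behavior exhibited in Figure 3 of [Tian et al 98]. The reason is that one node alone can never cut a feedback loop in the moral graph. Below, *component* means strongly connected component of $D$.

**Lemma 5** *Let $Z$ be a separator, let $T=An(X\cup Y\cup Z)$, and let $C$ be a component that meets $Z-Up(Z)$. Then $T-C$ is ancestral and $Z-C$ is a separator. If $(Z-C)\cup\{s\}$ is a separator for some $s\in S\cap C$, then $(Z-C)\cup W$ is a separator for every $W\subseteq S\cap C$.*

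**Proof:** Let $v\in C\cap(Z-Up(Z))$. Since $v\notin S_0$, the component $C$ is disjoint from $An(X\cup Y)$. If a node of $C$ had a child in $T-C$, there would be a directed path from $v$ to some $z\in Z-C$, giving $v\prec z$. So no such child exists, $T-C$ is ancestral, and Lemma 1(b) shows that $Z-C$ is a separator.

For every nonempty $W\subseteq S\cap C$, the moral graph associated with $(Z-C)\cup W$ is $G=(D_T)^m$. It therefore suffices to show that $Z-C$ separates $X$ from $Y$ in $G$. Suppose that a simple path from $X$ to $Y$ in $G$ avoids $Z-C$. It must pass through $s$. Let $u_1,u_2$ be the neighbors of $s$ on the path.

All children of $s$ in $T$ lie in $C$, so each $u_j$ is in $C$ or is a parent of a node of $C$. Hence there is a simple directed path from $u_j$ to $s$ whose nodes after $u_j$ lie in $C$. Let $w_j$ be the node just before $s$ on it. As parents of $s$, the nodes $w_1$ and $w_2$ are equal or adjacent in $G$. The detour $u_1,\ldots,w_1,w_2,\ldots,u_2$ gives a walk from $X$ to $Y$ that avoids $(Z-C)\cup\{s\}$, a contradiction. Q.E.D.

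**Theorem 6** *For any directed graph $D$ and any $X$, $Y$ and $S$, the following are equivalent:*

1. *whenever $Z\subsetneq Z'$ are separators, $Z\cup\{v\}$ is a separator for some $v\in Z'-Z$;*
2. *rule (R2) holds;*
3. *the separators form a convex family;*
4. *the separators form a lopsided family;*
5. *any two separators $Z,Z'$ are joined by a route of separators with $|Z\triangle Z'|$ steps.*

**Proof:** The proofs of Theorems 3 and 1 show that 2 implies 3 and 4. The proof of Theorem 4 shows that 3 implies 5. Every lopsided family has property 5 [Lawrence 83, Bandelt et al 06], and clearly 5 implies 1.

Assume 1. Let $Z$ be a separator, let $v\in Z-Up(Z)$, and let $C$ be the component of $v$. By Lemma 5, $Z-C$ is a separator. By 1, so is $(Z-C)\cup\{s\}$ for some $s\in Z\cap C$. Lemma 5 with $W=(Z\cap C)-\{v\}$ now shows that $Z-\{v\}$ is a separator, which proves 2. Q.E.D.

For arbitrary families of sets, condition 1 is much weaker than convexity. It holds vacuously for $\{\{a\},\{b\}\}$.

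When the conditions of Theorem 6 fail, we can still decide whether a route exists. Call a separator $F$ *full* if $F=S\cap An(X\cup Y\cup F)$. Call a component $C$ *loose* in a full separator $F$ if it meets $F-Up(F)$ and $(F-C)\cup\{s\}$ is a separator for some $s\in S\cap C$.

**Algorithm 3 (core of a separator $Z$)**

1. *Set $F=S\cap An(X\cup Y\cup Z)$.*
2. *While some component $C$ is loose in $F$, set $F=F-C$.*

*Return($F$).*

**Analysis:** By Lemmas 1 and 5, $F$ is always a full separator. The algorithm makes $O(n^2)$ separation tests, each in polynomial time.

**Theorem 7** *In any directed graph, the core does not depend on the choices made in step 2. Two separators are joined by a route of separators if and only if they have the same core, and then $4n$ steps suffice.*

**Proof:** Let $F'\subseteq F$ be full separators, and let $C$ be loose in $F$, with witness $s$. If $F'$ meets $C$, it contains $S\cap C$. Intersecting $(F-C)\cup\{s\}$ with $An(X\cup Y\cup F')$ then shows that $C$ is loose in $F'$. So a full separator $F'\subseteq F$ with no loose component stays inside $F$ throughout step 2. The core of $Z$ is therefore the largest full separator with no loose component that is contained in $F_Z=S\cap An(X\cup Y\cup Z)$.

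Now let $Z$ and $Z\cup\{v\}$ be separators, and let $F'$ be the core of the latter. By this description, the two cores are equal provided $F'\subseteq F_Z$. Suppose not, and let $C$ be the component of the last node of $F'-F_Z$. The set $F_Z$ is closed, so $C$ meets $F'-Up(F')$ by Lemma 2(b). Also $C$ is disjoint from $Z$. Choose $s\in S\cap C$, taking $s=v$ if $v\in C$. By Lemma 1(a),

$$Z\cup\{v\}\cup(F'-C)\cup\{s\}$$

is a separator. Its intersection with $An(X\cup Y\cup F')$ is $(F'-C)\cup\{s\}$. So $C$ is loose in $F'$, a contradiction. Hence the core is constant along every route of separators.

Conversely, $Z$ reaches $F_Z$ by at most $n$ additions (Lemma 1), and $F_Z$ reaches the core by at most $n$ deletions (Lemma 5). Q.E.D.

The reduction of minimal separation to undirected graphs in [Tian et al 98] survives the presence of cycles. For repairs, cycles change the complexity. In a dag the following question takes linear time, by Theorem 1.

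**Theorem 8** *Given a directed graph with $X$, $Y$ and $A\subseteq S$, it is coNP-complete to decide whether every $W\subseteq A$ has a repair. This remains so when the directed cycles are disjoint and have length 8.*

**Proof:** By Lemma 1, $W$ has a repair if and only if

$$Z_W=W\cup\big((S-A)\cap An(X\cup Y\cup W)\big)$$

is a separator. So the problem is in coNP.

For hardness we adapt the reduction of [Gabow et al 76] for paths with forbidden pairs. Take a CNF formula with $m\ge1$ clauses in which every variable occurs with both signs. A *switch* is a chain $e\to a\to f$ with $a\in A$ and $e,f\notin S$. For each pair of complementary occurrences of a variable, give one new switch to each of the two occurrences, and join the switches in a cycle

$$e\to a\to f\to b\to e'\to a'\to f'\to b'\to e,\qquad b,b'\in S-A.$$

All remaining nodes are *junctions*, which have no parents and lie outside $S$. Take junctions $h_0=X,h_1,\ldots,h_m=Y$. For an occurrence in clause $j$ with switches $e_i\to a_i\to f_i$, $1\le i\le k$, put $g_0=h_{j-1}$ and $g_k=h_j$. Take new junctions $g_1,\ldots,g_{k-1}$, and add the edges $g_{i-1}\to e_i$ and $g_i\to f_i$.

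The set $An(X\cup Y\cup Z_W)$ consists of $X$, $Y$, the cycles that meet $W$, and their parents. The nodes $b,b'$ of these cycles belong to $Z_W$. Once they are deleted from the moral graph, a switch on such a cycle contributes only the edges

$$g_{i-1}e_i,\quad e_ia_i,\quad a_if_i,\quad a_ig_i,\quad f_ig_i.$$

Thus a switch connects its two junctions, avoiding $Z_W$, exactly when its own middle node is outside $W$ and that of its partner is in $W$. Say that it then *conducts*. The set $W$ has no repair if and only if every clause has an occurrence all of whose switches conduct.

Two partners never both conduct. So such occurrences are pairwise non-complementary, and they yield a satisfying assignment. Conversely, given a satisfying assignment, let $W$ consist of the middle nodes of the switches of the false occurrences. All switches of true occurrences then conduct. Hence some $W$ has no repair if and only if the formula is satisfiable. Q.E.D.

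## 7 Discussion

We have shown that the nonmonotonicity of d-separation in dags is of a limited kind. The separators of a pair (1) are the orthants met by a convex cone, (2) become monotone under an explicit involution, (3) are joined by routes of the least conceivable length, and (4) obey a minimax theorem that includes costs. In cyclic graphs, convexity holds exactly when the one-at-a-time property for nested separators does.

The proofs of Sections 2–5 apply unchanged when $X$ and $Y$ are disjoint sets of nodes. They therefore cover covariate adjustment, since the valid adjustment sets are the d-separators of the proper back-door graph that avoid the forbidden nodes [van der Zander et al 19].

We do not know whether the order $\sqrt n$ in Theorem 5 can be attained. Nor do we know whether the cones of Theorem 3, which may have exponentially many inequalities, can be replaced by cones with descriptions of polynomial size.

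## References

[Bandelt et al 06] H.-J. Bandelt, V. Chepoi, A. Dress and J. Koolen. Combinatorics of lopsided sets. *European Journal of Combinatorics* 27, pp. 669–689, 2006.

[Chalopin et al 24] J. Chalopin, V. Chepoi and K. Knauer. Geometry of convex geometries. arXiv preprint, 2024.

[de Waal and van der Gaag 05] P. de Waal and L.C. van der Gaag. Stable independence in perfect maps. In *Uncertainty in Artificial Intelligence 21*, 2005.

[Gabow et al 76] H.N. Gabow, S.N. Maheshwari and L.J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* 2, pp. 227–231, 1976.

[Geiger et al 89] D. Geiger, T.S. Verma and J. Pearl. d-Separation: From theorems to algorithms. In *Proceedings of the 5th Workshop on Uncertainty in AI*, 1989.

[Guo et al 22] F.R. Guo, A.R. Lundborg and Q. Zhao. Confounder selection: Objectives and approaches. arXiv:2208.13871, 2022.

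[Kozma and Moran 13] L. Kozma and S. Moran. Shattering, graph orientations, and connectivity. *Electronic Journal of Combinatorics* 20(3), P44, 2013.

[Lauritzen et al 90] S.L. Lauritzen, A.P. Dawid, B.N. Larsen and H.G. Leimer. Independence properties of directed Markov fields. *Networks* 20, pp. 491–505, 1990.

[Lawrence 83] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics* 104, pp. 155–173, 1983.

[O'Donnell 14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Pearl 14] J. Pearl. Comment: Understanding Simpson's paradox. *The American Statistician* 68, pp. 8–13, 2014.

[Sadeghi 17] K. Sadeghi. Faithfulness of probability distributions and graphs. *Journal of Machine Learning Research* 18(148), pp. 1–29, 2017.

[Spirtes 95] P. Spirtes. Directed cyclic graphical representations of feedback models. In *Uncertainty in Artificial Intelligence 11*, pages 491–498, 1995.

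[Tian et al 98] J. Tian, A. Paz and J. Pearl. Finding minimal d-separators. Technical Report R-254, Cognitive Systems Laboratory, UCLA, 1998.

[van der Zander and Liśkiewicz 19] B. van der Zander and M. Liśkiewicz. Finding minimal d-separators in linear time and applications. In *Uncertainty in Artificial Intelligence 35*, 2019.

[van der Zander et al 19] B. van der Zander, M. Liśkiewicz and J. Textor. Separators and adjustment sets in causal graphs: Complete criteria and an algorithmic framework. *Artificial Intelligence* 270, pp. 1–40, 2019.
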